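# Nash-MTL Bargains Twice: The Pareto Point Selected by Multi-Task Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), conflicting tasks admit a whole front of Pareto optimal compromises, and the optimizer decides which one is obtained. Nash-MTL makes every update fair by bargaining over gradients, but its known guarantees say only that it approaches the front. We determine where on the front it goes. With a small constant step length $h$, the iterates oscillate across the front and, on the time scale $h^{-2}$, follow an explicit flow along it. The equilibria of this flow are exactly the Nash solutions of a second game, in which the tasks bargain over their learning rates subject to the stability of gradient descent. The result covers nonconvex and overparameterized models under a second-order regularity condition, and uses a perturbation that is a vanishing fraction of the step. For broad classes of least-squares problems, we deduce that Nash-MTL forgets its initialization and finds the task weights that solve a semidefinite program, although it never computes a Hessian. Finally, we show that updates that are $p$-fair at every step have equilibria that are $1/p$-fair. Nash bargaining is the only member of this family that keeps its criterion in the long run.

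## 1. Introduction

When one model serves several conflicting tasks, training has to settle how much each task gives up. Pareto optimality does not settle this, since a model fitted to a single task can be Pareto optimal.

Navon et al. (2022) proposed an axiomatic answer. Their method, Nash-MTL, chooses each update as the Nash bargaining solution of a game whose utilities are the first-order improvements of the tasks. They proved convergence to Pareto stationarity and observed that the solutions are well balanced. However, the axioms concern one step, and the convergence theorems treat all points of the front alike. The question behind the method has remained open: *does bargaining over updates lead to a bargaining solution for the trained model?*

There are reasons to expect a negative answer. The existing analyses use steps small enough to decrease every loss, so the outcome dominates the initial point and depends on it. Moreover, Nash-MTL sees only the directions of the gradients, and no such method can always find the Nash solution of the game whose utilities are loss reductions (Gupta et al., 2025).

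Here we show that the answer is positive, for a different game. We study Algorithm 1 of Navon et al., which has a constant learning rate and therefore takes steps of constant length. It does not stop at the front. It overshoots repeatedly, and the overshoots slowly transfer loss between tasks. The transfers balance exactly when the effective per-task learning rates solve

$$\max_{a>0}\ \prod_i a_i\quad\text{s.t.}\quad \sum_i a_i\nabla^2\ell_i\preceq 2I\ \text{ on the directions orthogonal to the gradients.}$$

The constraint is the stability threshold of gradient descent. Thus the tasks share a stability budget, and they divide it by Nash's rule.

We first describe this second game and the flow that leads to it. We then prove that the iterates follow the flow (Theorem 5.2) and derive global selection results for strongly convex losses (Theorems 5.4 and 5.5). Finally, we compute the selected point in several models and show by example what can fail.

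## 2. Background

### 2.1. Pareto Optimality

There are $K\ge2$ losses $\ell_i=f_i\circ\Phi$, where $\Phi:\mathbb R^d\to\mathbb R^{d'}$ and the $f_i$ are $C^3$, and $d'\ge K$. The map $\Phi$ accounts for redundant parameters and may be taken to be the identity on a first reading. A vector is *horizontal* at $\theta$ if it lies in the row space of $D\Phi(\theta)$. We write $g_i=\nabla\ell_i$ and $H_i=\nabla^2\ell_i$, and $G$ for the matrix with columns $g_i$. The gradients are horizontal.

A point is *Pareto stationary* if $G\lambda=0$ for some $\lambda$ in the probability simplex. We call it *regular* if:

1. $D\Phi$ has rank $d'$ and the $g_i$ are affinely independent, so that $\lambda=\lambda(\theta)$ is unique.
2. $H=\sum_i\lambda_iH_i$ satisfies $v^\top Hv>0$ for every horizontal $v\neq0$ such that $g_i^\top v=0$ whenever $\lambda_i>0$.

These are the usual constraint qualification and strong second-order condition, and they do not require convexity. The first excludes points that minimize all tasks at once, where there is nothing to negotiate.

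At a regular point, let $N(\theta)$ be the space of horizontal vectors orthogonal to all gradients. It has dimension $d'-K+1$. Let $\mathcal X(\theta)$ be the set of positive semidefinite matrices of trace one with range in $N(\theta)$. Define the *sharpness*

$$S(\theta)=\max_{X\in\mathcal X(\theta)}\operatorname{tr}(HX)>0,$$

which is the top eigenvalue of $H$ restricted to $N(\theta)$. Denote the set of maximizers by $\mathcal X_{\max}(\theta)$.

### 2.2. Nash Bargaining and Fair Aggregation

For $p>0$ let $U_p(u)=u^{1-p}/(1-p)$, with $U_1=\log$. A positive vector in a convex set is *$p$-fair* if it maximizes $\sum_iU_p(u_i)$ among the positive vectors of that set (Mo & Walrand, 2000). The case $p=1$ is the Nash bargaining solution with disagreement point zero (Nash, 1950). It is characterized by proportional fairness: $\sum_iu_i'/u_i\le K$ for every feasible $u'$. Small $p$ approaches the utilitarian rule and large $p$ the max-min rule.

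At a point that is not Pareto stationary, the *$p$-fair direction* is the $v$ in the unit ball whose gains $u=G^\top v$ are $p$-fair. By the Lagrange condition, it is the unit vector parallel to $\sum_iu_i^{-p}g_i$. The case $p=1$ is Nash-MTL, and general $p$ gives the direction of FairGrad (Ban & Ji, 2024).

## 3. Method

### 3.1. Bargaining with a Constant Step

Fix $\gamma\in(0,1)$. We study

$$\theta_{t+1}=\theta_t-h\,v_t+h\varepsilon\,\xi_t,\qquad \varepsilon=h^\gamma,\tag{1}$$

where $v_t$ is the $p$-fair direction at $\theta_t$. In the *perturbed* iteration, the $\xi_t$ are independent and uniform on the unit ball. In the *exact* iteration, $\xi_t=0$. For $p=1$, the exact iteration is Nash-MTL with learning rate $h/\sqrt K$. The direction is undefined if an iterate is exactly Pareto stationary. At such a regular point we let $v_t$ be any measurably chosen unit vector in $N(\theta_t)$.

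Put $u_t=G_t^\top v_t\ge0$. Let $\lambda_t$ be the point of the simplex proportional to $(u_{t,i}^{-p})_i$, and let $r_t=\|G_t\lambda_t\|/h$. Then

$$G_t\lambda_t=hr_tv_t,\qquad u_t=hr_t\,\pi(\lambda_t),\qquad \pi_i(\lambda)=\frac{\lambda_i^{-1/p}}{\sum_j\lambda_j^{1-1/p}}.\tag{2}$$

Note that $\lambda^\top\pi(\lambda)=1$, and that $\pi_i(\lambda)=1/(K\lambda_i)$ for Nash-MTL. At a stationary iterate we set $\lambda_t=\lambda(\theta_t)$ and $r_t=0$, and read $r_t\pi(\lambda_t)$ as zero.

By (2), the step $-hv_t$ applies the learning rate $\lambda_{t,i}/r_t$ to task $i$.

### 3.2. Bargaining over Learning Rates

At a regular point, the *stable* vectors of per-task learning rates form the convex set

$$\mathcal A(\theta)=\Big\{b\ge0:\ v^\top\Big(\sum_ib_iH_i\Big)v\le2\ \text{ for all unit } v\in N(\theta)\Big\}.$$

The rates that keep $\theta$ fixed are the multiples of $\lambda(\theta)$, and the largest stable multiple is

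$$a(\theta)=2\lambda(\theta)/S(\theta).$$

We call $\theta$ a *bargaining point* if $a(\theta)$ is the Nash solution of $\mathcal A(\theta)$.

A *front flow* is an absolutely continuous curve $\vartheta(\tau)$ of regular points such that, for almost every $\tau$, we have $\lambda(\vartheta)>0$ and

$$\frac{d}{d\tau}\ell_i(\vartheta)=\frac12\Big[\operatorname{tr}(H_iX)-\pi_i(\lambda)\operatorname{tr}(HX)\Big],\qquad i=1,\dots,K,\tag{3}$$

for some $X(\tau)\in\mathcal X(\vartheta(\tau))$. It is *sharp* if $X(\tau)\in\mathcal X_{\max}(\vartheta(\tau))$.

The intuition for (3) is as follows. A step along $v$ gives task $i$ a first-order gain $hu_i$ and a second-order cost $\frac{h^2}2v^\top H_iv$, and $X$ is the time average of $vv^\top$. On the front, the $\lambda$-weighted gains and costs cancel. Nash bargaining divides the weighted gain equally, while curvature divides the cost. A task therefore loses ground whenever it is responsible for more than $1/K$ of the weighted curvature.

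**Claim 3.1.** *At a regular point $\theta$, the following are equivalent.*

*(a) $\lambda(\theta)>0$, and the right side of (3) vanishes for all $i$ for some $X\in\mathcal X_{\max}(\theta)$.*

*(b) $a(\theta)$ is $1/p$-fair in $\mathcal A(\theta)$.*

*In particular, the equilibria for Nash-MTL are the bargaining points.*

*Proof.* The set $\mathcal A(\theta)$ is defined by the convex constraint $\max_{X\in\mathcal X}\sum_ib_i\operatorname{tr}(H_iX)\le2$. This constraint is slack for small $b$ and tight at $a(\theta)$, where its subdifferential is $\{(\operatorname{tr}H_iX)_i:X\in\mathcal X_{\max}\}$. By the KKT conditions, (b) holds exactly when $a(\theta)>0$ and $(\operatorname{tr}H_iX)_i$ is a positive multiple of $(a_i^{-1/p})_i$ for some $X\in\mathcal X_{\max}$. Equivalently, it is a positive multiple of $\pi(\lambda)$. Taking the inner product with $\lambda$ shows that this multiple is $S$, which is (a). ∎

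Bargaining points have two useful properties. First, they are *ordinal*. Replacing $\ell_i$ by $\varphi_i\circ\ell_i$, with $\varphi_i$ smooth and $\varphi_i'>0$, multiplies both $g_i$ and $H_i|_N$ by $\varphi_i'$. This only rescales one axis of the game, so the bargaining points do not move. Second, they neglect no task. If $H_i\preceq L_iI$, proportional fairness gives $a_i(\theta)\ge 2/(KL_i)$, which is $1/K$ of the rate that $L_i$-smoothness allows task $i$ alone.

Fairness also holds on average away from equilibrium.

**Proposition 3.2.** *Let $p=1$, let $\vartheta$ be a sharp front flow, and let $b\in\mathcal A(\vartheta(\tau))$ for all $\tau$. Then, almost everywhere,*

$$\frac{d}{d\tau}\sum_ib_i\ell_i(\vartheta)\le1-\frac1K\sum_i\frac{b_i}{a_i(\vartheta)}.\tag{4}$$

*Hence, if the losses are bounded, the average of $\sum_ib_i/a_i(\vartheta)$ over $[0,T]$ is at most $K+O(1/T)$.*

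*Proof.* Equation (3) reads $\dot\ell_i=\frac12\operatorname{tr}(H_iX)-1/(Ka_i)$, and $\sum_ib_i\operatorname{tr}(H_iX)\le2$. ∎

## 4. Related Work

Gradient aggregation for MTL builds on multiple-gradient descent (Désidéri, 2012; Sener & Koltun, 2018). For Nash-MTL, Hu et al. (2026) removed the original linear independence assumption and obtained rates for a rescaled update. Zhao (2026) obtained rates with inexact weights through a connection to risk budgeting. These results measure how nearly stationary or optimal the iterates are, and do not identify a point of the front. Kurin et al. (2022) and Xin et al. (2022) asked what MTL optimizers offer beyond a weighted sum of losses. Theorem 5.4 gives one answer: Nash-MTL tunes the weights of that sum by an explicit, scale-free criterion.

Gupta et al. (2025) introduced an ordinal bargaining solution that uses the distance to each player's minimizer, and Murthy et al. (2025) adapted it to MTL. For isotropic losses, their solution is the centroid of the minimizers. Proposition 6.1 shows that Nash-MTL finds this point without knowing the minimizers.

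The closest work in technique is Arora et al. (2022). They proved that perturbed normalized gradient descent on a single loss reaches the edge of stability (Cohen et al., 2021), aligns with the top eigenvector, and drifts among minimizers on the time scale $h^{-2}$. We borrow this two-scale picture and the idea of following the top eigencomponent. Their perturbation is much smaller than ours, but they assume an eigengap, which bargaining points need not have (Section 6.2). Their drift leaves the loss unchanged, whereas ours redistributes loss among tasks and has no single-task counterpart.

Describing oscillations by a semidefinite matrix is an idea from the central flows of Cohen et al. (2025), who also linked RMSProp to a semidefinite program with a stability constraint. See Berthier (2026) and Triggiano (2026) for recent derivations of such flows. Our corrector in (10) is a first-order version of the projection used by Li et al. (2022). The energy in Lemma A.3 is analogous to the two-step energy for synchronous threshold networks (Goles-Chacc et al., 1985).

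## 5. Analysis

We begin with the general case and then add convexity.

**Assumption 5.1.** The set $\Omega\subset\mathbb R^d$ is compact, and every Pareto stationary point in $\Omega$ is regular. We denote the set of these points by $\mathcal P$.

**Theorem 5.2.** *Under Assumption 5.1, fix $p,T,\rho>0$. For all sufficiently small $h$ and every $\theta_0\in\Omega$, the perturbed iteration satisfies the following with probability at least $1-\rho$. Either it leaves $\Omega$ within $T/h^2$ steps, or there is a sharp front flow $\vartheta:[0,T]\to\mathcal P$ such that*

$$\|\theta_t-\vartheta(h^2t)\|\le\rho\qquad\text{for all } h^{-3/2}\le t\le T/h^2,\tag{5}$$

*and, for all but a fraction $\rho$ of these $t$,*

$$\|\lambda_t-\lambda(\vartheta(h^2t))\|+|r_t+r_{t+1}-S(\vartheta(h^2t))|\le\rho.\tag{6}$$

*The exact iteration either leaves $\Omega$ or satisfies (5) with a front flow that need not be sharp.*

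By (6), the harmonic mean of two consecutive learning rates of task $i$ is usually close to $a_i(\vartheta)$. So the utilities of the second game are the rates that the algorithm actually uses.

*Proof sketch.* The gains are nonnegative and the losses are bounded, so the average gain is $O(h)$. This confines the iterates to the front and makes their rescaled paths equicontinuous. An energy inequality shows that most steps point along approximate eigenvectors of $H|_N$. With the perturbation, the eigenvalue rarely jumps, and it cannot stay below $S$ because the top component would grow exponentially. Averaging the Taylor expansions of the losses gives (3). The second-order condition rules out any additional contribution from the boundary of the front. ∎

**Assumption 5.3.** The map $\Phi$ is the identity, $\min\ell_i=0$, and $\mu_0I\preceq H_i\preceq A_i$ everywhere, for some $\mu_0>0$ and fixed matrices $A_i$. The gradients are affinely independent on the Pareto set $\mathcal P$.

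Under this assumption, define

$$a^*=\arg\max\Big\{\prod_ia_i:\ a>0,\ \sum_ia_iA_i\preceq2I\Big\},\qquad F=\sum_ia_i^*\ell_i,\qquad\theta^*=\arg\min F.\tag{7}$$

Let $\kappa$ be such that $F$ is $(2/\kappa)$-strongly convex, and let

$$\delta=\max_{\theta\in\mathcal P}\Big(1-\frac{S(\theta)}{\|\sum_i\lambda_i(\theta)A_i\|}\Big)\in[0,1).$$

Section 6.2 gives natural problems in which $\delta$ is zero or tends to zero.

**Theorem 5.4.** *Under Assumption 5.3, fix $R,\rho>0$. There is $T$ such that, for all sufficiently small $h$, every $\|\theta_0\|\le R$ and every $t\ge T/h^2$, perturbed Nash-MTL satisfies*

$$1-\frac{F(\theta^*)}{F(\theta_t)}\le\frac{K\kappa\,\delta}{1-\delta}+\rho$$

*with probability at least $1-\rho$. In particular, if $\delta=0$, then for every initial point and every $\rho>0$,*

$$\lim_{h\to0}\ \limsup_{t\to\infty}\ \Pr\big(\|\theta_t-\theta^*\|>\rho\big)=0.$$

For two tasks, no condition on $\delta$ is needed.

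**Theorem 5.5.** *Under Assumption 5.3, the set $\mathcal B$ of bargaining points is nonempty. If $K=2$, then for every initial point and every $\rho>0$, perturbed Nash-MTL satisfies*

$$\lim_{h\to0}\ \limsup_{n\to\infty}\ \frac1n\sum_{t<n}\Pr\big(\operatorname{dist}(\theta_t,\mathcal B)>\rho\big)=0.$$

Appendix A contains the full proofs.

## 6. Examples

### 6.1. Tasks with Shared Curvature

Regression tasks with the same inputs and different labels share a Hessian. In this case no perturbation is needed.

**Proposition 6.1.** *Let $\ell_i(\theta)=\varphi_i\big((\theta-c_i)^\top A(\theta-c_i)\big)$, where $A\succ0$, $\varphi_i'>0$, $d\ge K$, and the $c_i$ are affinely independent. From every initial point, exact Nash-MTL satisfies*

$$\lim_{h\to0}\ \limsup_{t\to\infty}\Big\|\theta_t-\frac1K\sum_ic_i\Big\|=0.$$

Other fairness rules behave differently. For $\ell_i=\frac{L_i}2\|\theta-c_i\|^2$, the stable set is $\{b\ge0:\sum_iL_ib_i\le2\}$. Claim 3.1 gives $a_i\propto L_i^{-p}$, so the unique equilibrium is

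$$\theta=\frac{\sum_iL_i^{1-p}c_i}{\sum_iL_i^{1-p}}.$$

As $p\to0$, this tends to the minimizer of $\sum_i\ell_i$, which favors large losses. As $p\to\infty$, it tends to the minimizer of the task with the smallest $L_i$, if that task is unique. Thus nearly egalitarian steps can lead to a model that serves one task. These are the two biases that Navon et al. (2022, Figure 1) observed for linear scalarization and multiple-gradient descent.

### 6.2. Least Squares with Different Inputs

Let $\ell_i=\frac12(\theta-c_i)^\top A_i(\theta-c_i)$ with $A_i\succ0$. Up to its boundary, the feasible set in (7) consists of exactly the positive per-task learning rates for which gradient descent converges from every initial point.

**Proposition 6.2.**

*(a) Suppose $A_i=\Sigma_i\otimes I_k$, as in linear regression with $k$ outputs and input covariances $\Sigma_i$. If $k\ge K$ and $d>2K-4$, then for almost all $(c_1,\dots,c_K)$, Assumption 5.3 holds and $\delta=0$.*

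*(b) Fix $K$ and $0<\mu_0\le L$. Let the $A_i$ be arbitrary with spectra in $[\mu_0,L]$, and let the $c_i$ be independent standard Gaussian vectors. With probability tending to one as $d\to\infty$, Assumption 5.3 holds and $\delta=O(\log d/d)$. One can take $\kappa=L/\mu_0$.*

In case (a), Nash-MTL selects $\theta^*$ from every initialization. In case (b), it minimizes $F$ up to relative error $O(\log d/d)$.

Repeated top eigenvalues occur naturally at the solution of (7). For $A_1=\operatorname{diag}(2,1)$ and $A_2=\operatorname{diag}(1,2)$, the solution is the corner $a^*=(2/3,2/3)$, where both eigenvalues equal $2$. This persists under small changes of the diagonal entries.

### 6.3. What Can Fail

Theorem 5.4 needs some perturbation or genericity. If the $A_i$ are diagonal, and $\theta_0$ and all $c_i$ vanish in one coordinate, then the exact update never uses that coordinate. Its outcome cannot depend on the curvature there, although $a^*$ does.

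Regularity alone does not force convergence. Let $c_1,\dots,c_K$ be the vertices of a simplex in $\mathbb R^{K-1}$, and let

$$\ell_i(x,z)=\tfrac12\|x-c_i\|^2+\tfrac12b_i(x)z^2,\qquad b_i>0\text{ smooth}.$$

The stationary points have $z=0$ and $x=\sum_i\lambda_ic_i$. They are regular, and $N$ is the $z$-axis. Given any smooth vector field $V$, choose $\lambda_ib_i=2\lambda_i(x-c_i)^\top V(x)+C$ on a compact part of the open simplex, with $C$ large. Then $S=KC$, and for $p=1$ equation (3) becomes $\dot x=V(x)$. With three tasks, the limiting flow of Nash-MTL can therefore have a limit cycle on the Pareto front. Proposition 3.2 still applies.

## 7. Conclusion

We identified the game that Nash-MTL plays in the long run. Repeated bargaining over gradients moves the model along the Pareto front, and the equilibria of this motion are the Nash solutions over stable learning rates. Our results are asymptotic in the step length and concern full gradients and regular stationary points. They do not cover minibatch noise or adaptive preconditioning, and they do not describe motion among parameters with the same value of $\Phi$.

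## A. Proofs

Sections A.1–A.4 prove Theorem 5.2. Put $n=\lfloor T/h^2\rfloor$ and $t_0=\lceil h^{-3/2}\rceil$. Constants do not depend on $h$ or $\theta_0$, and $o(1)$ refers to $h\to0$.

We will discard finitely many events whose probabilities are $o(1)$ uniformly in $\theta_0$. For the exact iteration, nothing is discarded. Arguing by contradiction, it then suffices to take any sequence of remaining runs that stay in $\Omega$, with $h\to0$, and to find a subsequence along which the conclusions hold. In probability estimates, we freeze a run when it leaves $\Omega$ and omit terms at times when their coefficients are undefined.

### A.1. Geometry near the Front

The set $\mathcal P$ is compact. On a small closed $\rho_0$-neighborhood $U$ of $\mathcal P$, let $P(\theta)$ be the orthogonal projector onto the horizontal vectors that are orthogonal to all differences $g_i-g_j$. Then $m(\theta)=Pg_1$ is the point of the affine hull of the gradients that is nearest to the origin. Let $\lambda(\theta)$ be its affine coordinates, and put

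$$H=\sum_i\lambda_i(\theta)H_i,\qquad B=PHP,\qquad S=\|B\|.$$

On $\mathcal P$, these agree with the earlier definitions, $m=0$, and $P$ projects onto $N$. After shrinking $\rho_0$, we have $B\succeq\mu P$ for some $\mu>0$. The maps $P,m,\lambda$ are $C^2$, and $H$, $B$ and the pseudoinverse $B^+$ are $C^1$.

Differentiate $m=Pm$ and $m=G\lambda$. Since $PG$ annihilates vectors with zero sum,

$$Dm=PH+O(\|m\|).$$

If $\theta_t\in U$, then (2) gives

$$m(\theta_t)=hr_tP_tv_t,\qquad hr_t=\lambda_t^\top u_t\le\|u_t\|,\qquad \|v_t-P_tv_t\|+\|\lambda_t-\lambda(\theta_t)\|\le C\|u_t\|.\tag{8}$$

The last bound follows from uniform affine independence, because $v_t$ is horizontal, $(g_i-g_j)^\top v_t=u_{t,i}-u_{t,j}$, and $G_t(\lambda_t-\lambda(\theta_t))=hr_t(I-P_t)v_t$. The middle relation holds throughout $\Omega$.

**Lemma A.1.** *For every small $\rho>0$ there is $\zeta>0$ such that $\max_i(f_i(y)-f_i(\bar y))\ge\zeta$ whenever $\bar y\in\Phi(\mathcal P)$ and $\rho\le\|y-\bar y\|\le2\rho$.*

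*Proof.* By compactness, it suffices to exclude sequences $\bar y_k=\Phi(\bar\theta_k)$ and $y_k\ne\bar y_k$, with $\bar\theta_k\to\bar\theta$ in $\mathcal P$, $\|y_k-\bar y_k\|\to0$, and $f_i(y_k)\le f_i(\bar y_k)$ for all $i$.

Let $e$ be a limit point of the unit directions of $y_k-\bar y_k$, and let $\lambda=\lambda(\bar\theta)$. At $\Phi(\bar\theta)$ we have $\nabla f_i^\top e\le0$ for all $i$ and, by full rank, $\sum_i\lambda_i\nabla f_i=0$. Hence $\nabla f_i^\top e=0$ whenever $\lambda_i>0$. Expanding $\sum_i\lambda_i(\bar\theta_k)f_i$ at its critical point $\bar y_k$ gives $e^\top(\sum_i\lambda_i\nabla^2f_i)e\le0$.

On $\mathcal P$ we have $H=D\Phi^\top(\sum_i\lambda_i\nabla^2f_i)D\Phi$. So the horizontal preimage of $e$ contradicts regularity. ∎

### A.2. Compactness of the Slow Paths

A martingale with increments $h\varepsilon M_j\xi_j$, where the $M_j$ are bounded and predictable, has second moment $O(\varepsilon^2)$ at time $n$. By Doob's inequality, its maximal norm is at most $\sqrt\varepsilon$ outside an event of probability $O(\varepsilon)$. We discard this event for each martingale below.

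Taylor expansion then gives, uniformly in $s\le t\le n$,

$$\ell_i(\theta_t)-\ell_i(\theta_s)=\sum_{j=s}^{t-1}\Big(-hu_{j,i}+\frac{h^2}2v_j^\top H_i(\theta_j)v_j\Big)+o(1).\tag{9}$$

The gains are nonnegative and the losses are bounded on $\Omega$. Therefore

$$\sum_{t<n}\|u_t\|\le Cnh,\qquad\sum_{t<n}r_t\le Cn.$$

Next consider the corrected point $\theta-B^+m$. Its increment at step $j$ is

$$(I-B_j^+P_jH_j)(\theta_{j+1}-\theta_j)+O(h^2+h\|m(\theta_j)\|),$$

where a time subscript means evaluation at that iterate. The matrix annihilates the range of $P_j$. By (8), the increment is thus a martingale term plus $O(h^2+h\|u_j\|)$. Consequently, while the iterates stay within $\rho_0/2$ of $\mathcal P$,

$$\|\theta_t-\theta_s\|\le C\Big(\|m(\theta_s)\|+\|m(\theta_t)\|+h^2(t-s)+h\sum_{j=s}^{t-1}\|u_j\|\Big)+o(1).\tag{10}$$

**Lemma A.2.** *Along a subsequence, $\max_{t_0\le t\le n}\|\theta_t-\vartheta(h^2t)\|\to0$ for a continuous $\vartheta:[0,T]\to\mathcal P$.*

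*Proof.* Any $t_0$ consecutive times below $n$ contain an $s$ with $\|G_s\lambda_s\|\le\|u_s\|\le C\sqrt h$. By compactness, $\theta_s$ is within $o(1)$ of some $\bar\theta\in\mathcal P$.

Fix a small $\rho$ and take $\zeta$ from Lemma A.1. By (9), there is $\tau_\rho\in(0,\rho]$ such that $\ell_i(\theta_t)-\ell_i(\bar\theta)<\zeta$ for all $i$ when $0\le h^2(t-s)\le\tau_\rho$ and $h$ is small. The steps have length $O(h)$, so $\Phi(\theta_t)$ cannot cross the shell in Lemma A.1. It therefore stays within $\rho$ of $\Phi(\bar\theta)$.

On this time interval the losses change by $O(\rho)$, so (9) gives $h\sum_{j=s}^{t-1}\|u_j\|\le C\rho$. Also, $\|m(\theta_t)\|\le\|G_t\lambda(\bar\theta)\|\le C\rho$ while $\theta_t\in U$. Induction on $t$ using (10) yields $\|\theta_t-\bar\theta\|\le C\rho<\rho_0/4$.

Since $h^2t_0\to0$ and $\rho$ is arbitrary, the rescaled paths after time $t_0$ are asymptotically equicontinuous and approach $\mathcal P$ uniformly. The Arzelà–Ascoli theorem completes the proof. ∎

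### A.3. The Oscillation

From now on $t_0\le t<n$, so $\theta_t$ is within $o(1)$ of $\mathcal P$. Let $z_t$ be the unit vector along $P_tv_t$, or any unit vector in the range of $P_t$ if $P_tv_t=0$. Define

$$w_t=m(\theta_t)/h=s_tz_t,\qquad s_t=r_t\|P_tv_t\|,\qquad q_t=z_t^\top B_tz_t,\qquad\tilde w_t=(s_tI-B_t)z_t.$$

By (8), $\|z_t-v_t\|\le C\|u_t\|$. The formula for $Dm$ gives

$$w_{t+1}=\tilde w_t+\varepsilon P_tH_t\xi_t+O(h+\|u_t\|).\tag{11}$$

We say that a quantity tends to zero *in density* if, for every $\sigma>0$, its absolute value exceeds $\sigma$ at only $o(n)$ times. For example, $\|u_t\|\to0$ in density.

**Lemma A.3.** *We have $r_t+r_{t+1}-q_t\to0$ in density. For the perturbed iteration, also $S_t-q_t\to0$ in density.*

*Proof.* **Step 1: an energy inequality.** Put

$$E_t=w_t^\top B_t^+w_t-s_t,\qquad D_t=\|\tilde w_t\|+z_t^\top\tilde w_t=\|\tilde w_t\|+s_t-q_t\ge0.$$

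Expanding the quadratic form shows that

$$\tilde w_t^\top B_t^+\tilde w_t-\|\tilde w_t\|=E_t-D_t.$$

We have $s_t^2/S_t-s_t\le E_t\le r_t^2/\mu$, so $E_t$ is bounded below. Fix $M>1$, and allow constants in the rest of this proof to depend on $M$. If $E_t\le M$, then $s_t$ is bounded and (11) gives

$$E_{t+1}\le E_t-D_t+C(\varepsilon+\|u_t\|).\tag{12}$$

If $E_t>M$, then $\min(E_t,M)$ cannot increase. Summing the increments of $\min(E_t,M)$ therefore yields

$$\sum_tD_t\mathbf 1\{E_t\le M\}\le Cn\varepsilon.$$

**Step 2: good blocks.** Choose $\beta\in(0,1/8]$ with $\gamma(1+2\beta)\le1$, so that $h\le\varepsilon^{1+2\beta}$. Call $t$ *exceptional* if one of the following holds:

- (a) $\|u_t\|>\varepsilon^{1+\beta}$;
- (b) $E_t\le M$ and $D_t>\varepsilon^{1-\beta}$;
- (c) the iteration is perturbed and $|z_t^\top(\tilde w_t+\varepsilon H_t\xi_t)|\le\varepsilon^{1+\beta/2}$.

There are $O(n\varepsilon^\beta)$ times of types (a) and (b). Since $\|H_tz_t\|\ge\mu$ and the one-dimensional marginals of $\xi_t$ have bounded density, (c) has conditional probability $O(\varepsilon^{\beta/2})$. We discard the event that it occurs more than $n\varepsilon^{\beta/4}$ times.

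Let $J=2\lceil\log^2(1/\varepsilon)\rceil$. Call $t$ *good* if $t+J<n$, $E_t\le M-1$, and $[t,t+J]$ contains no exceptional time. Since $\sum_tr_t=O(n)$, the fraction of times that are not good is at most $C_0/\sqrt{M-1}+o(1)$, with $C_0$ independent of $M$.

Let $t$ be good. By (12), $E_j\le M$ throughout $[t,t+J]$, and hence $D_j\le\varepsilon^{1-\beta}$ there. So, on this block,

$$s_j+s_{j+1}=q_j+O(\varepsilon^{1-\beta}),\qquad\|(B_j-q_jI)z_j\|^2=\|\tilde w_j\|^2-(s_j-q_j)^2\le C\varepsilon^{1-\beta}.\tag{13}$$

Also $r_j=s_j+o(1)$, by (8). Letting $h\to0$ and then $M\to\infty$ proves the first assertion. From here on, the iteration is perturbed.

**Step 3: $q_j$ is nearly constant on a good block.** The matrices $B_j$ are symmetric and $B_{j+1}-B_j=O(h)$. So (13) implies

$$|q_{j+1}-q_j|\,|z_j^\top z_{j+1}|\le C\varepsilon^{(1-\beta)/2}.$$

By (11), $s_{j+1}(1+z_j^\top z_{j+1})=D_j+O(\varepsilon)$. Hence either $z_j^\top z_{j+1}\le-1/2$, or $s_{j+1}\le C\varepsilon^{1-\beta}$. In the second case, since (a) and (c) fail,

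$$s_{j+1}|z_j^\top z_{j+1}|=|z_j^\top w_{j+1}|\ge\tfrac12\varepsilon^{1+\beta/2}.$$

In both cases $|z_j^\top z_{j+1}|\ge\varepsilon^{3\beta/2}/C$. Thus $|q_{j+1}-q_j|\le C\varepsilon^{1/4}$, and $q_j=q_t+o(1)$ on the block.

**Step 4: the top component grows unless $q_t$ is close to $S_t$.** Let $e$ be a measurably chosen unit top eigenvector of $B_t$, and put $x_j=e^\top z_j$. Say that step $j\ge t$ is a *push* if

$$\operatorname{sgn}(x_j)\,e^\top H_t\xi_j\le-\mu/2,$$

taking the sign to be $1$ when $x_j$ is zero or undefined. Since $\|H_te\|\ge\mu$, a push has conditional probability at least some constant $p_0>0$.

Put $k=\lceil\sqrt{\log J}\rceil$. Call $t$ *lucky* if the first $J/2$ steps from $t$ contain $k$ consecutive pushes. The probability of being unlucky is at most $(1-p_0^k)^{\lfloor J/(2k)\rfloor}=o(1)$. By Markov's inequality, after discarding an event of probability $o(1)$, only $o(n)$ times are unlucky. None of the discarded events depends on $M$.

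Fix $\sigma>0$. Suppose that $t$ is good and lucky, and that $q_t\le S_t-2\sigma$. By Step 3 and (13), $s_j+s_{j+1}\le S_t-\sigma$ on the block. The matrices in (11) vary by $O(hJ)=o(\varepsilon)$ there, so

$$s_{j+1}x_{j+1}=-(S_t-s_j)x_j+\varepsilon e^\top H_t\xi_j+o(\varepsilon).$$

Since $\sigma\le S_t-s_j\le S_t$ and $s_{j+1}\le(1-\sigma/S_t)(S_t-s_j)$, we get

$$|x_{j+1}|\ge\Big(1+\frac\sigma{S_t}\Big)\Big|x_j-\frac{\varepsilon e^\top H_t\xi_j+o(\varepsilon)}{S_t-s_j}\Big|.$$

Each push increases $|x_j|$ by at least $\varepsilon\mu/(3S_t)$. After $k$ consecutive pushes, $|x_j|/\varepsilon\ge k\mu/(3S_t)\to\infty$. From then on, every step multiplies $|x_j|$ by at least $1+\sigma/(2S_t)$, whatever the noise is. At least $J/2$ steps remain, so

$$|x_{t+J}|\ge\varepsilon\big(1+\sigma/(2S_t)\big)^{J/2}>1$$

for small $h$. This is impossible. Letting $M\to\infty$ proves the second assertion. ∎

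### A.4. Proof of Theorem 5.2

View each sequence as a function of $\tau$ through $t=\lfloor\tau/h^2\rfloor$. Convergence in density becomes convergence in measure.

Pass to a subsequence along which $v_tv_t^\top$ converges weakly-$*$ in $L^\infty$ to some $X(\tau)$. By (8), $X\in\mathcal X(\vartheta)$ almost everywhere, and $\lambda_t\to\lambda(\vartheta)$ in measure. Moreover, $q_t$ converges weakly-$*$ to $q=\operatorname{tr}(HX)$. In the perturbed case, Lemma A.3 gives (6) and $q=S$, so $X\in\mathcal X_{\max}(\vartheta)$. It remains to prove that $\vartheta$ is a front flow.

Put $y_i=\ell_i(\vartheta)$. By (9), the limits

$$\nu_i(\tau)=\lim_{h\to0}\,h\!\!\sum_{t_0\le t<\tau/h^2}\!\!u_{t,i}$$

exist, are continuous and nondecreasing, and satisfy

$$dy_i=\tfrac12\operatorname{tr}(H_iX)\,d\tau-d\nu_i.\tag{14}$$

**A lower bound on the gains.** Consider the nonnegative vector function

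$$W^h=\frac{u_t+u_{t+1}}{2h}=\frac{r_t\pi(\lambda_t)+r_{t+1}\pi(\lambda_{t+1})}2.$$

Its integral over any interval converges to the increment of $\nu$. By Lemma A.3, $r_t+r_{t+1}\ge\mu/2$ outside a set of vanishing measure. Also,

$$\max_i\pi_i(\lambda)\ge K^{-1}(\min_i\lambda_i)^{-\min(1,1/p)}.$$

So $\|W^h\|\to\infty$ in measure on the set where some $\lambda_i(\vartheta)$ vanishes. The integrals are bounded, so this set is null.

On $\{\tau:\min_i\lambda_i(\vartheta)\ge1/k\}$, the function $\frac12q_t\pi(\lambda(\vartheta))$ is bounded, and its difference from $W^h\ge0$ tends to zero in measure. Integrating over the part of any interval in this set, and letting $k\to\infty$, gives

$$d\nu_i\ge\tfrac12q\,\pi_i(\lambda)\,d\tau.\tag{15}$$

**Equality.** Let $\omega=d\tau+\sum_id\nu_i$. By (10), $|d\vartheta|\le C\omega$, so $\vartheta$ is continuous and of bounded variation.

We use two standard facts about continuous functions of bounded variation (Ambrosio et al., 2000, Theorem 3.96 and Proposition 3.92). Compositions with $C^1$ maps obey the ordinary chain rule as an identity of measures. The variation measure of a scalar function gives zero mass to each of its level sets.

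Denote densities with respect to $\omega$ by primes. Since $G\lambda=0$ along the curve,

$$y'=G^\top\vartheta',\qquad H\vartheta'+G\lambda'=0,\qquad\lambda^\top y'=0.\tag{16}$$

Equation (14) now gives $\sum_i\lambda_i\,d\nu_i=\frac12q\,d\tau$. Since $\lambda^\top\pi(\lambda)=1$ and $\lambda>0$ almost everywhere, (15) is an equality for the absolutely continuous part of each $d\nu_i$.

**No singular part.** Let $Z$ be a Lebesgue-null Borel set. The following statements hold $\omega$-almost everywhere on $Z$.

We have $y'=-\nu'$, $\sum_i\nu_i'=1$ and $\sum_i\lambda_i\nu_i'=0$. Thus $g_i^\top\vartheta'=y_i'=0$ whenever $\lambda_i>0$. By the level-set fact, $\lambda_i'=0$ whenever $\lambda_i=0$. So (16) gives

$$\vartheta'^\top H\vartheta'=-y'^\top\lambda'=0.$$

Since $H$ annihilates $\ker D\Phi$, regularity forces the horizontal part of $\vartheta'$ to vanish. Then $y'=0$, which contradicts $\sum_i\nu_i'=1$.

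Hence $\omega(Z)=0$. Both $\nu$ and $\vartheta$ are absolutely continuous, and (14) is (3). ∎

### A.5. Proof of Theorem 5.4

**Large balls are invariant.** By strong convexity and smoothness, there is $c>0$ such that $g_i^\top\theta\ge c\|g_i\|\|\theta\|>0$ for all $i$ when $\|\theta\|$ is large. The unit vector $v_t$ is a nonnegative combination of the gradients, so $v_t^\top\theta_t\ge c\|\theta_t\|$ there. Thus

$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2-2h(c-\varepsilon)\|\theta_t\|+4h^2\le\|\theta_t\|^2$$

outside a fixed ball, for small $h$. Every sufficiently large ball $\Omega$ is therefore invariant, and it satisfies Assumption 5.1.

**Descent along the flow.** Let $\vartheta$ be a sharp front flow, and put $b=2\lambda/\|\sum_i\lambda_iA_i\|$. For almost every $\tau$, $b$ is feasible in (7) and $b\ge(1-\delta)a(\vartheta)$. Define

$$\chi=\frac1K\sum_i\frac{(a_i^*-b_i)^2}{a_i^*b_i}.$$

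Proportional fairness of $a^*$ gives $\sum_ib_i/a_i^*\le K$, and so $\frac1K\sum_ia_i^*/b_i\ge1+\chi$. Since $a^*\in\mathcal A(\vartheta)$, inequality (4) yields

$$\dot F\le1-(1-\delta)(1+\chi)=\delta-(1-\delta)\chi.$$

We have $\sum_ib_ig_i=0$, $\|g_i\|^2\le2\|A_i\|\ell_i$ and $b_i\|A_i\|\le2$. By Cauchy–Schwarz,

$$\|\nabla F\|^2=\Big\|\sum_i(a_i^*-b_i)g_i\Big\|^2\le K\chi\sum_ia_i^*b_i\|g_i\|^2\le4K\chi F.$$

Strong convexity gives $F-F(\theta^*)\le\frac\kappa4\|\nabla F\|^2\le K\kappa\chi F$. Also $F(\theta^*)>0$, because affine independence excludes a common minimizer. Therefore

$$\dot F\le\delta-\frac{1-\delta}{K\kappa}\Big(1-\frac{F(\theta^*)}F\Big).$$

So $F$ decreases at a fixed positive rate whenever $1-F(\theta^*)/F\ge K\kappa\delta/(1-\delta)+\rho/2$. Since $F$ is bounded on $\mathcal P$, there is $T$ such that every sharp flow stays at or below this threshold from time $T-1$ on.

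For $t\ge T/h^2$, condition on $\theta_{t-n}\in\Omega$ and apply Theorem 5.2, with a sufficiently small tolerance, to the next $n$ steps. This proves the bound. The assertion for $\delta=0$ follows from strong convexity. ∎

### A.6. Proof of Theorem 5.5

For $\lambda$ in the simplex, let $\theta(\lambda)$ minimize $\sum_i\lambda_i\ell_i$. The compact convex set $\mathcal A(\theta(\lambda))$ depends continuously on $\lambda$, and so does its unique Nash solution. Normalizing this solution gives a continuous map of the simplex to itself. At a Brouwer fixed point, the Nash solution is a multiple of $\lambda$ that makes the stability constraint tight. It therefore equals $a(\theta(\lambda))$, and $\mathcal B\ne\emptyset$.

Now let $K=2$. The function $\ell_1$ is injective on $\mathcal P$. Indeed, two points with equal $\ell_1$ have comparable loss vectors, whereas each is the unique minimizer of a weighted sum. Along a sharp flow, $y=\ell_1(\vartheta)$ satisfies

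$$\dot y=\frac{\psi(\vartheta,X)}{2\lambda_1},\qquad\psi(\theta,X)=\lambda_1\operatorname{tr}(H_1X)-\frac S2.$$

If $\psi=0$ for some $X\in\mathcal X_{\max}(\theta)$, then also $\lambda_2\operatorname{tr}(H_2X)=S/2$. Hence $\lambda>0$, and $\theta\in\mathcal B$ by Claim 3.1.

Let $Q=\{\theta\in\mathcal P:\operatorname{dist}(\theta,\mathcal B)\ge\rho/2\}$. The graph of $\mathcal X_{\max}$ over $Q$ is compact, so $|\psi|\ge c>0$ on it. Each $\mathcal X_{\max}(\theta)$ is convex, so the sign of $\psi$ depends only on $\theta$ and is locally constant on $Q$. Define $\varsigma:\mathbb R\to\{-1,0,1\}$ to be this sign on $\ell_1(Q)$ and zero elsewhere. Then

$$\frac c2\,\big|\{\tau\le T:\vartheta(\tau)\in Q\}\big|\le\int_0^T\varsigma(y)\dot y\,d\tau=\int_{y(0)}^{y(T)}\varsigma(x)\,dx\le\max_{\mathcal P}\ell_1.$$

Every sharp flow thus spends a fraction $O(1/T)$ of $[0,T]$ in $Q$. Apply Theorem 5.2 to consecutive blocks of $\lfloor T/h^2\rfloor$ steps in an invariant ball. Then let $h\to0$ and $T\to\infty$. ∎

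### A.7. Proofs for Section 6

**Proof of Proposition 6.1.** Rescaling the gradients does not change the Nash direction. So we may take $\ell_i=\frac12(\theta-c_i)^\top A(\theta-c_i)$, for which Assumption 5.3 holds. The Pareto points are $\sum_i\lambda_ic_i$.

Let $\bar\ell=\frac1K\sum_i\ell_i$, which is minimized at the centroid. Along any front flow, sharp or not,

$$\frac{d\bar\ell}{d\tau}=\frac{\operatorname{tr}(AX)}2\Big(1-\frac1{K^2}\sum_i\frac1{\lambda_i}\Big)=-\frac{\operatorname{tr}(AX)}2\sum_i\frac{(\lambda_i-1/K)^2}{\lambda_i}\le-c\,(\bar\ell-\min\bar\ell)$$

for some $c>0$. All front flows therefore converge to the centroid at a uniform exponential rate. Apply the exact case of Theorem 5.2 to the last $n$ steps, as in Section A.5. ∎

**Proof of Proposition 6.2.** Write $A_\lambda=\sum_i\lambda_iA_i$.

(a) Affine dependence at a stationary point implies $\operatorname{rank}G\le K-2$. The pairs $(\theta,G)$ with this rank form a set of dimension $d+(K-2)(d+2)<dK$. Its image under $c_i=\theta-A_i^{-1}g_i$ is null, which gives Assumption 5.3 almost everywhere.

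The top eigenspace of $A_\lambda$ has dimension at least $K$, and $N$ has codimension $K-1$. They share a nonzero vector, so $S=\|A_\lambda\|$ and $\delta=0$.

(b) Constants here depend only on $K,\mu_0,L$. Let $G(\lambda)$ be the gradient matrix at $\theta(\lambda)=A_\lambda^{-1}\sum_j\lambda_jA_jc_j$. For a unit vector $\nu\in\mathbb R^K$ with zero sum,

$$G(\lambda)\nu=\sum_j(\lambda_jA_\nu A_\lambda^{-1}-\nu_jI)A_jc_j.$$

This vector is centered Gaussian. Its variance along a unit vector $x$ is at least

$$\mu_0^2\sum_j\big(\lambda_j\,x^\top A_\lambda^{-1}A_\nu x-\nu_j\big)^2\ge\mu_0^2\operatorname{dist}(\nu,\mathbb R\lambda)^2\ge\frac{\mu_0^2}K.$$

The last step holds because $\nu\perp\mathbf 1$ and the angle between $\lambda$ and $\mathbf 1$ has cosine at least $K^{-1/2}$. Hence $\|G(\lambda)\nu\|\ge\sqrt d/C$, except with probability exponentially small in $d$. If $e_\lambda$ is a unit top eigenvector of $A_\lambda$, then the entries of $G(\lambda)^\top e_\lambda$ are centered Gaussians of bounded variance.

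With probability tending to one, $\sum_j\|c_j\|^2\le4Kd$. On this event, both the norm of $G(\lambda)$ and its Lipschitz constant in $\lambda$ are $O(\sqrt d)$. Take a union bound over $1/d$-nets for $\lambda$ and $\nu$, which have polynomial size. With probability tending to one, for all $\lambda$ and $\nu$,

$$\|G(\lambda)\nu\|\ge\sqrt d/C,\qquad\|G(\lambda)^\top e\|\le C\sqrt{\log d},$$

where $e=e_{\lambda'}$ and $\lambda'$ is the net point nearest to $\lambda$.

The first bound gives affine independence. Together, the two bounds give $\|(I-P)e\|^2\le C\log d/d$. Thus

$$S\ge(Pe)^\top A_\lambda Pe\ge\|A_{\lambda'}\|(e^\top Pe)^2-\frac Cd\ge\|A_\lambda\|\Big(1-\frac{C\log d}d\Big).$$

Finally, $\sum_ia_i^*A_i$ has top eigenvalue $2$ and condition number at most $L/\mu_0$, which gives the stated $\kappa$. ∎
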